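# Pipelining a Finite Series of Broadcasts: Hardness, Coding Gap, and Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**—For an endless series of broadcasts on a heterogeneous platform, the best throughput is given by a linear program, and network coding does not improve it. We study the makespan of a finite series on a platform with $p$ nodes, and show that both facts fail by a nearly logarithmic factor. The makespan is NP-hard to approximate within any constant, and it cannot be approximated within $(\log p)^{1-\varepsilon}$ unless NP has quasi-polynomial algorithms. Coding can reduce it by a factor $\Omega(\log p/\log\log p)$. Both results hold on symmetric one-port platforms with two link speeds. They also hold on undirected unit-capacity networks without port constraints, where they nearly match known $O(\log p)$ upper bounds. On the positive side, we give a randomized $O(\log^3p)$-approximation for any number of messages on any directed one-port platform. It extends to one long message, with start-up costs, that is cut into equal packets. If nodes may also split and merge packets, the problem on directed platforms has a randomized $O(\sqrt p\log^3p)$-approximation, but is hard within $2^{(\log p)^{1-\varepsilon}}$ under the same complexity assumption.

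**Index Terms**—Scheduling, collective communications, broadcast, makespan, hardness of approximation, network coding, heterogeneous platforms.

## 1 Introduction

A processor that must deliver a large amount of data to all the others usually cuts the data into messages and pipelines them along several spanning trees. The quality of such a schedule can be measured in two ways:

**Throughput:** The series of messages is endless, and we count the messages broadcast per time-unit.

**Makespan:** The series is finite, and we measure the time at which the last message reaches the last processor.

Beaumont, Legrand, Marchal, and Robert [1] solved the throughput problem on heterogeneous one-port platforms. They write one flow per destination, and charge each link only for the largest flow that crosses it. The resulting linear program bounds every schedule, even one that uses network coding [3]. By Edmonds' branching theorem [2], weighted spanning trees attain the bound. Their schedule is asymptotically optimal for the makespan, but the guarantee says nothing until the series is long enough to hide the filling of the pipeline.

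An application waits for the makespan of its own data, so we ask what remains of this theory for a series of given length. Can a nearly optimal schedule still be computed? Can trees still do as well as coding?

Emdin, Guerraoui, and Paramonov [4] recently studied these questions on undirected unit-capacity networks. They gave an $O(\log p)$-approximation, and placed the largest advantage of coding between $3/2$ and $O(\log p)$. The exact problem is NP-hard [5], but these results leave room for a constant answer to both questions. We show that, on such networks, both answers are essentially logarithmic. For approximation, this assumes that NP has no quasi-polynomial algorithms. The lower bounds carry over to the model of [1], for which we also give a polylogarithmic approximation.

Section 2 defines the models. Section 3 builds networks on which coding beats routing by a factor $\Omega(\log p/\log\log p)$. Our main result, in Section 4, is the hardness of approximation within $(\log p)^{1-\varepsilon}$. Section 5 gives the $O(\log^3p)$-approximation on general platforms. Section 6 treats one long message with start-up costs. Section 7 discusses earlier work, and Section 8 concludes.

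## 2 Framework

### 2.1 Platforms and Problems

There are $p$ nodes, all reachable from a source $s$. We use two models.

**One-port platforms [1]:** The platform is a directed graph $G=(V,E,c)$. Sending a message on link $e=(j,k)$ takes $c_e>0$ time-units, without interruption. It occupies the sending port of $j$ and the receiving port of $k$, and each port serves one transfer at a time. The platform is *symmetric* if every link has a reverse link with the same time.

**Unit networks [4]:** The network is a simple undirected graph. In each round, each edge carries one message in each direction. There are no port constraints.

In the *finite series* problem, the source holds $N$ messages, and every node must receive all of them. A node may only forward messages that it has completely received. We write $\mathrm{OPT}$ for the smallest makespan. The links by which the nodes first receive a given message form a spanning tree rooted at $s$, which we call the *broadcast tree* of that message.

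In a *coded* schedule, a transfer carries any function of the sender's knowledge that has the size of one message. Messages have at least $\lceil\log_2p\rceil$ bits. We write $\mathrm{OPT}_{\rm code}$ for the smallest makespan of a coded schedule.

The first model can simulate the second.

**Lemma 1.** *From a unit network with $p$ nodes and a number $N$ of messages, one can build in polynomial time a symmetric one-port platform with at most $p^2$ nodes and two link times, $1$ and $\Lambda$, whose optima satisfy*
$$\Lambda\cdot\mathrm{OPT}\le \mathrm{OPT}'\le3\Lambda\cdot\mathrm{OPT},\qquad \mathrm{OPT}'_{\rm code}\le3\Lambda\cdot\mathrm{OPT}_{\rm code}.$$

**Proof.** Let $\Lambda=2pN$. Replace each edge $uv$ by a path $u,u',v',v$ with link times $1,\Lambda,1$. We call $u'$ a relay of $u$.

To simulate a round, each node hands its outgoing messages to its relays, all slow links work in parallel, and each node collects from its relays. This takes at most $\Lambda+2p\le2\Lambda$ time-units. At the end, each node sends the $N$ messages to its relays, in time at most $\Lambda$. This proves both upper bounds.

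Conversely, take a one-port schedule of makespan $T$. In each broadcast tree, keep only the paths to original nodes. These paths traverse whole paths $u,u',v',v$. Assign a slow transfer that starts at time $\theta$ to round $\lfloor\theta/\Lambda\rfloor+1\le T/\Lambda$. Two slow transfers on the same directed link start at least $\Lambda$ apart, and so do two successive slow transfers on a tree path. We thus obtain a valid schedule for the unit network. □

### 2.2 Skeletons

A *skeleton* is a simple connected graph with $q$ vertices and a root $s$, whose edges are either *thin* or *wide*. Let $E_0$ be the set of thin edges. A path is *$h$-short* if it has at most $h$ wide edges. A spanning tree is $h$-short if all its paths from $s$ are.

Given an integer $K$, we turn a skeleton into a unit network. Thin edges are kept. Each wide edge $uv$ is replaced by $K$ paths from $u$ to $v$, called *lanes*, each with $q$ new inner nodes. For each $i$, the $i$th inner nodes of these $K$ lanes are joined into a clique. A wide edge thus has a large bandwidth and a large latency.

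**Lemma 2.** *Let $h\ge1$ be an integer, let $g\ge1$, and consider $N=Khq$ messages in this network.*

1. *If the skeleton has $K$ spanning trees that are $h$-short and pairwise share no thin edge, then $\mathrm{OPT}=O(hq)$.*
2. *If each vertex of the skeleton has $K$ paths from $s$ that are $h$-short and pairwise share no thin edge, then $\mathrm{OPT}_{\rm code}=O(hq)$.*
3. *If $E_0\neq\emptyset$ and every $gh$-short spanning tree has at least $g|E_0|/K$ thin edges, then $\mathrm{OPT}\ge ghq/2$.*

**Proof.** For 1), let the $r$th tree use lane $r$ of each of its wide edges. For each wide edge outside this tree, reach the inner nodes of lane $r$ from one end. Reach all other inner nodes by the clique arcs that leave lane $r$. This gives $K$ arc-disjoint spanning trees of depth $O(hq)$. Pipeline $hq$ messages along each of them.

For 2), the same use of lanes and cliques gives every node $K$ arc-disjoint paths from $s$, of length $O(hq)$. Expand the network over $T$ rounds, with one copy of each node per round, unit arcs for transfers, and unbounded arcs for storage. For some $T=O(hq)$, each node separately can receive a flow of value $N$. By the multicast coding theorem ([3], in the form of [4, Theorem 4]), this condition implies $\mathrm{OPT}_{\rm code}\le T$.

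For 3), take a schedule with $T\le ghq$ rounds. In a broadcast tree, link each skeleton vertex to its nearest ancestor in the skeleton. This gives a spanning tree of the skeleton. It is $gh$-short, because crossing a wide edge takes more than $q$ rounds. Hence, each message uses at least $g|E_0|/K$ thin edges. A thin edge carries at most $2T$ messages, so $2T|E_0|\ge Ng|E_0|/K$, that is, $T\ge ghq/2$. □

## 3 Comparing Routing and Coding for a Finite Series

We begin with an explicit example. Each destination has many short disjoint paths, and yet every short tree uses most of the thin edges.

**Theorem 1.** *There are unit networks, and symmetric one-port platforms with two link times, with arbitrarily large $p$, on which $\mathrm{OPT}/\mathrm{OPT}_{\rm code}=\Omega(\log p/\log\log p)$ for a suitable $N$.*

### 3.1 The Network

Let $K\ge2$, $H=4K$, $B=16K^2$, and $M=KB$. The vertices of the skeleton are $0,1,\dots,M^H$, the root is $0$, and the thin edges are the pairs $\{i,i+1\}$.

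A *block of order $\ell$* is an interval $[iM^\ell,(i+1)M^\ell]$. For $1\le\ell\le H$, such a block is divided by points $z_0<z_1<\dots<z_M$ into $M$ sub-blocks of order $\ell-1$. In every such block, we join $z_i$ and $z_j$ by a wide edge whenever $i\ne j$ and $i\equiv j\pmod B$. One can picture the block as a wire wound $K$ times around a cylinder, with wide edges between the points that lie side by side.

### 3.2 Short Paths

**Lemma 3.** *Each vertex $v$ has $K$ paths from the root that are $2H$-short and pairwise share no thin edge.*

**Proof.** The vertex $M^H$ is joined to the root by a wide edge. For any other $v$, consider the nested blocks that contain $[v,v+1]$. We travel from the left end of each of them to the left end of the next smaller one.

Suppose that we must go from $z_0$ to $z_i$, and let $j=i\bmod B$. For $0\le r<K$, the $r$th walk jumps to $z_{rB}$, follows thin edges to $z_{rB+j}$, and jumps to $z_i$. Each jump uses at most one wide edge.

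Different walks traverse different sub-blocks. All these sub-blocks have an index whose residue is less than $j$. Hence, none of them is $[z_i,z_{i+1}]$, in which the walks continue. After $H$ steps the walks reach $v$, and we remove their cycles. □

### 3.3 Short Trees

**Lemma 4.** *Every $(B/4)$-short spanning tree contains at least half of the thin edges.*

**Proof.** Fix a block of order $\ell\ge1$, and consider the tree path from the root to its point $z_{B/2}$. The inner vertices of a block have all their neighbors in that block. Thus, the path visits $\{z_0,z_M\}$, and stays in the block after its last such visit.

From then on, the path moves between points $z_i$ in two ways. It takes a wide edge of this block, which preserves $i\bmod B$. Or it traverses a sub-block from end to end, which changes $i$ by one. To pass from residue $0$ to residue $B/2$, it traverses at least $B/2$ sub-blocks, all distinct because the path is simple. At most $B/4$ of these traversals use a wide edge, and each of the others uses every thin edge of its sub-block.

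Therefore, in every block, the tree contains all the thin edges of at least $B/4=M/(4K)$ sub-blocks. By induction on $\ell$, it misses at most a fraction $(1-\frac1{4K})^\ell$ of the thin edges of a block of order $\ell$. For $\ell=H$, this is less than $1/2$. □

**Proof of Theorem 1.** Apply parts 2 and 3 of Lemma 2 with $h=2H$ and $g=K/2$, so that $gh=B/4$. The ratio is $\Omega(K)$. Since $2^K\le p\le2^{O(K\log K)}$, we have $K=\Omega(\log p/\log\log p)$. Lemma 1 gives the one-port statement. □

## 4 Hardness of the Finite Series Problem

**Theorem 2.** *Consider the finite series problem on unit networks, or on symmetric one-port platforms with two link times.*

1. *It is NP-hard to approximate $\mathrm{OPT}$ within any constant factor.*
2. *For any fixed $0<\varepsilon<1$, no polynomial-time algorithm approximates $\mathrm{OPT}$ within $(\log p)^{1-\varepsilon}$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.*

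### 4.1 Sketch of Proof

We reduce from 3-coloring, in three steps:

1. We turn the input graph into a gadget whose edges carry marks. If the graph is 3-colorable, the gadget splits into paths that each see every mark once. If the graph is far from 3-colorable, any small family of paths sees the marks unevenly.
2. We substitute the gadget into itself, alternating with subdivisions. In the colorable case, this yields many short trees that share no thin edge.
3. In the other case, the subdivisions force a short tree to contain thin paths at every scale. These paths are spread unevenly at the next scale, so the tree must keep adding new ones. A concave potential function measures the total.

### 4.2 Labelings and the Gadget

By a theorem of Petrank [6], there is a constant $\gamma>0$ for which it is NP-hard to distinguish between two kinds of graphs. A *good* graph is 3-colorable. In a *bad* graph, every 3-coloring leaves at least a fraction $\gamma$ of the edges monochromatic. Take such a graph, with $m\ge2$ edges and no isolated vertex, and take an integer $t\ge1$. We identify the three colors with the nonzero vectors of $\mathbb F_2^2$.

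A *left variable* is a $t$-tuple of edges, and a *right variable* is a $t$-tuple of vertices. A *label* is a $t$-tuple of ordered pairs of distinct colors, so there are $w=6^t$ labels. For a left variable, each pair colors the two ends of the corresponding edge. For a right variable, the first color of each pair colors the corresponding vertex, and the second is ignored.

A *constraint* $\kappa=(u,v)$ consists of a left variable $u$ and a right variable $v$ such that $v_i$ is an end of $u_i$ for every $i$. A label of $u$, and likewise a label of $v$, gives a color to each of $v_1,\dots,v_t$. We call the resulting nonzero vector of $\mathbb F_2^{2t}$ the *image* of the label in $\kappa$. On either side, each of the $3^t$ possible images comes from $2^t$ labels.

A *labeling* gives a label to each variable. It satisfies $\kappa$ if the two images are equal. We use two facts.

**Good graphs:** There are $w$ labelings that satisfy all constraints and together give each variable each label exactly once. Indeed, take one satisfying labeling, and permute the three colors independently in each of the $t$ coordinates. This use of symmetry comes from [8].

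**Bad graphs:** No labeling satisfies more than a fraction $\delta=2^{-\Omega(t)}$ of the constraints. For $t=1$, the fraction is at most $1-\gamma/2$. The claim then follows from Raz's theorem [7]: for a two-prover game with answer sets of bounded size and value bounded away from 1, the value of the $t$-fold parallel repetition is $2^{-\Omega(t)}$.

A *mark* is a pair $\xi=(\kappa,y)$, where $\kappa=(u,v)$ is a constraint and $y\in\mathbb F_2^{2t}$. A label of $u$ with image $a$ *covers* $\xi$ if $\langle a,y\rangle=0$. A label of $v$ with image $b$ covers $\xi$ if $\langle b,y\rangle=1$. Each mark is covered by exactly $2^t3^t=w$ pairs (variable, label), and each such pair covers at least two marks.

The gadget $D$ is a series composition of one stage per variable. A stage consists of $w$ parallel routes, one per label. A route is a path with one edge for each mark covered by its label, and that edge carries that mark. Thus, $D$ is a simple graph with $w$ edges of each mark. Its end-to-end paths correspond to labelings.

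If a labeling has images $a$ and $b$ in $\kappa$, the number of edges of mark $(\kappa,y)$ on its path is
$$1+\tfrac12\left((-1)^{\langle a,y\rangle}-(-1)^{\langle b,y\rangle}\right).\tag{1}$$
In particular, the path of a labeling that satisfies all constraints has exactly one edge of each mark.

**Lemma 5.** *Take $z$ labelings, not necessarily distinct, and a uniformly random mark. Let $Y$ be the number of edges with that mark, summed over the $z$ paths. Then $0\le Y\le2z$ and $\mathbb E\,Y=z$. If the graph is bad and $\delta z\le1/2$, then $\mathbb E(Y-z)^2\ge z/4$.*

**Proof.** The first two claims follow from (1), because images are nonzero. Fix $\kappa$, and let $a_r,b_r$ be the images of the $r$th labeling. By orthogonality of the characters of $\mathbb F_2^{2t}$, the average of $4(Y-z)^2$ over $y$ is
$$\#\{(r,r'):a_r=a_{r'}\}+\#\{(r,r'):b_r=b_{r'}\}-2\,\#\{(r,r'):a_r=b_{r'}\}.$$
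Each of the first two terms is at least $z$. For fixed $r$ and $r'$, combine the left part of labeling $r$ with the right part of labeling $r'$. The result is a labeling, so $a_r=b_{r'}$ holds for at most a fraction $\delta$ of the constraints. Hence, $4\,\mathbb E(Y-z)^2\ge2z-2\delta z^2\ge z$. □

### 4.3 The Skeleton

Fix an integer $g\ge2$. Choose $t=O(\log g)$ such that $\delta\le1/(16g)$, and let
$$B=8g,\qquad H=\lceil192\,g\ln(16g+1)\rceil,\qquad K=w^H.$$

Each edge of the construction has a left end, a right end, and a *type*, which is a word. Start with one edge of empty type, whose left end is the root. Then apply the following pair of operations $H$ times:

**Subdivision:** Replace each edge of type $\tau$ by a path of $B$ edges, of types $(\tau,1),\dots,(\tau,B)$ from left to right.

**Substitution:** Replace each edge of type $\sigma$ by a copy of $D$. An edge of mark $\xi$ in this copy gets type $(\sigma,\xi)$.

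The final edges are the thin edges. There are exactly $K$ of each final type. For each final type, add a vertex called its *hub*, and join it by wide edges to both ends of every thin edge of that type. The *expansion* of an edge of any generation is the graph of thin edges that eventually replaces it.

**Lemma 6.** *If the graph is good, the skeleton has $K$ spanning trees that are 2-short and pairwise share no thin edge.*

**Proof.** Choose one of the $w$ satisfying labelings for each of the $H$ substitutions. Following these labelings gives a thin path from the root to the other end of the initial edge. By (1) and induction, this path has exactly one edge of each final type. Two different choices use disjoint routes at the first substitution where they differ, so the $K$ paths are edge-disjoint.

From each path, one wide edge reaches any hub, and a second one reaches any other vertex. □

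### 4.4 Short Trees When the Graph Is Bad

Assume that the graph is bad, and fix a $2g$-short spanning tree. An edge of any generation is *crossed* if the tree contains a path between its two ends inside its expansion. Let $Z(\tau)$ be the number of crossed edges of type $\tau$.

**Lemma 7.** *For every type $\tau$ that is subdivided, $Z(\tau,j)\ge1$ for at least $B/4$ values of $j$.*

**Proof.** For $0\le j\le B$, let $V_j$ be the set of vertices at position $j$ on the subdivided edges of type $\tau$. Among these sets, only $V_0$ and $V_B$ may intersect. For $1\le j\le B$, let $W_j$ consist of the inner vertices of the expansions of the edges of type $(\tau,j)$, together with the hubs whose type begins with $(\tau,j)$.

All neighbors of $W_j$ lie in $V_{j-1}\cup W_j\cup V_j$. For $0<j<B$, all neighbors of $V_j$ lie in $W_j\cup W_{j+1}$. Hence, the tree path from the root to a vertex of $V_{B/2}$ visits $V_0\cup V_B$. After its last such visit, it enters $W_1$ or $W_B$. By symmetry, assume that it enters $W_1$.

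For each $j\le B/2$, the path then has a subpath from $V_{j-1}$ to $V_j$ whose inner vertices lie in $W_j$. These subpaths are edge-disjoint, so at most $2g=B/4$ of them contain a wide edge. Each of the others stays in the expansion of a single edge of type $(\tau,j)$ and joins its two ends. That edge is crossed. □

**Lemma 8.** *The tree contains at least $g|E_0|/K$ thin edges.*

**Proof.** Draw a final type $(j_1,\xi_1,\dots,j_H,\xi_H)$ uniformly at random, and let $Z^*$ be its value of $Z$. There are $|E_0|/K$ final types, so we must show that $\mathbb E\,Z^*\ge g$. Suppose that $\mathbb E\,Z^*<g$.

**From one scale to the next:** Let $Z_\ell=Z(j_1,\xi_1,\dots,j_\ell)$. Each of these $Z_\ell$ crossed edges is replaced by a copy of $D$. A path that crosses it follows the routes of some labeling, and crosses every edge of these routes. Fix one such labeling per crossed edge, and let $Y_\ell$ be the count of Lemma 5 for the mark $\xi_\ell$.

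Distinct edges have distinct copies of $D$, and all $B$ pieces of a crossed edge are crossed. Therefore,
$$Z_{\ell+1}\ge Y_\ell\quad(\ell<H),\qquad Z^*\ge Y_H,\qquad \mathbb E[Y_\ell\mid j_1,\xi_1,\dots,j_\ell]=Z_\ell.\tag{2}$$
It follows that $\mathbb E\,Z_\ell<g$ for all $\ell$. Markov's inequality gives $\Pr[Z_\ell>8g]<1/8$, and Lemma 7 gives $\Pr[Z_\ell\ge1]\ge1/4$. Hence,
$$\Pr[1\le Z_\ell\le8g]\ge1/8.\tag{3}$$

**Potential:** Let $A=\ln(16g+1)$. Define $\psi$ on $[0,\infty)$ by $\psi(0)=0$ and
$$\psi'(z)=\max\{0,\;A-\ln(z+1)\}.$$
This function is nonnegative, concave, and $A$-Lipschitz.

Condition on $j_1,\xi_1,\dots,j_\ell$, and let $z=Z_\ell$. If $1\le z\le8g$, then $\psi''\le-1/(3z)$ on $(0,2z)$, and $\delta z\le1/2$. Taylor's formula and Lemma 5 give
$$\mathbb E\,\psi(Y_\ell)\le\psi(z)-\frac{\mathbb E(Y_\ell-z)^2}{6z}\le\psi(z)-\frac1{24}.$$
For any other $z$, Jensen's inequality gives $\mathbb E\,\psi(Y_\ell)\le\psi(z)$. Removing the conditioning and using (3), we get
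$$\mathbb E\,\psi(Y_\ell)\le\mathbb E\,\psi(Z_\ell)-\frac1{192}.\tag{4}$$

**Summation:** By (2) and the Lipschitz bound, for $\ell<H$,
$$\mathbb E\,\psi(Z_{\ell+1})\le\mathbb E\,\psi(Y_\ell)+A\,(\mathbb E\,Z_{\ell+1}-\mathbb E\,Z_\ell).\tag{5}$$
Also, $\mathbb E\,\psi(Z_1)\le A\,\mathbb E\,Z_1$. Adding (4) and (5) over all scales yields
$$0\le\mathbb E\,\psi(Y_H)\le A\,\mathbb E\,Z_H-\frac H{192}<Ag-\frac H{192}\le0,$$
a contradiction. □

**Proof of Theorem 2.** Apply Lemma 2 with $h=2$. By Lemma 6, a good graph gives $\mathrm{OPT}=O(q)$. By Lemma 8, a bad graph gives $\mathrm{OPT}\ge gq$. The ratio is $\Omega(g)$, with an absolute constant.

The gadget has $m^{O(t)}$ edges, so the network has size $m^{O(g\log^2g)}$, and it is built in time polynomial in that size. Constant values of $g$ prove 1).

For 2), take $g=\lceil(\log m)^{2/\varepsilon}\rceil$. The size is quasi-polynomial in $m$, and $\log p=O(g^{1+\varepsilon/2}\log^2g)$. Hence, $(\log p)^{1-\varepsilon}=o(g)$. Lemma 1 transfers both statements to one-port platforms. □

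## 5 Finite Series on a General Platform

**Theorem 3.** *On any directed one-port platform, a schedule of makespan $O(\log^3p)\cdot\mathrm{OPT}$ can be computed by a randomized algorithm, in expected time polynomial in the size of the platform and in $\log N$.*

We add a latency constraint to the linear program of [1]. From its solution, we extract $O(\log p)$ phases of short paths, and we schedule each phase with random delays.

### 5.1 Lower Bound

Let $\mathrm{LP}$ be the smallest $T$ for which there are unit flows $x_i$ from $s$ to each node $i\ne s$, and numbers $n_e$, such that
$$x_i(e)\le n_e\qquad\text{for all } i \text{ and } e,\tag{6}$$
$$N\sum_{e\text{ uses }\pi}c_en_e\le T\qquad\text{for every port }\pi,\tag{7}$$
$$\sum_ec_ex_i(e)\le T\qquad\text{for all } i.\tag{8}$$
Given a schedule, let $n_e$ be the fraction of its broadcast trees that contain $e$, and let $x_i$ be the average of their paths to $i$. This shows that $\mathrm{LP}\le\mathrm{OPT}$. We construct a schedule of makespan $O(\log^3p)\cdot\mathrm{LP}$.

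We may assume that $N\le p$. Otherwise, form $p$ batches of at most $\lceil N/p\rceil$ messages, and treat each batch as one message, with link times $\lceil N/p\rceil c_e$. Constraint (7) then holds with $2T$. Summing it over the $p$ sending ports shows that (8) also holds with $2T$.

Fix an optimal solution, of value $T$. After removing cycles from the flows, we may assume that $n_e\le1$. Decompose each $x_i$ into at most $|E|$ simple paths. By (8), the paths of total time at most $2T$ have weight at least $1/2$. We keep only these, rescale their weights, and call them the *paths of $i$*. A random path of $i$ contains $e$ with probability at most $2n_e$.

### 5.2 Forks

Let $U\subseteq V\setminus\{s\}$. A *branch* to $i$ is a suffix, possibly without edges, of a path of $i$. A *fork* of $U$ is either a whole path of one node of $U$, or a pair of branches that start at the same node and lead to two distinct nodes of $U$. The starting node is the *head* of the fork, and the one or two final nodes are its *tips*. There are polynomially many forks. Let $F(e)\in\{0,1,2\}$ be the number of times that fork $F$ uses $e$.

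**Lemma 9.** *One can compute weights $\lambda_F\ge0$, of sum at least $|U|/8$, such that the forks with any given tip have total weight at most 1, and $\sum_F\lambda_FF(e)\le n_e$ for all $e$.*

**Proof.** Maximize $\sum_F\lambda_F$ under these constraints. A dual solution consists of nonnegative prices $\alpha_i$ and $\omega_e$ such that the tips and links of every fork cost at least 1 in total. Its value is $\sum_i\alpha_i+\sum_e\omega_en_e$.

Let $U'=\{i\in U:\alpha_i<1/4\}$. Every path of a node of $U'$ has price more than $3/4$. Call its shortest suffix of price at least $1/4$ its *final part*.

Suppose that a link $(j,k)$ lies in final parts of two distinct nodes of $U'$. The two branches that start at $k$ each have price less than $1/4$. They form a fork of total cost less than 1, which is impossible. Thus, each link serves the final parts of at most one node of $U'$. Taking expectations over random paths gives $|U'|/4\le2\sum_e\omega_en_e$.

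The dual value is therefore at least $|U\setminus U'|/4+|U'|/8\ge|U|/8$. □

For each message independently, start with $U_0=V\setminus\{s\}$. In phase $r$, apply Lemma 9 to $U_{r-1}$, and select each fork independently with probability $\lambda_F/4$. Keep the selected forks that share no tip with another selected fork. To obtain $U_r$, remove from $U_{r-1}$ the tips of the kept forks, and then add their heads other than $s$.

A selected fork is kept with probability at least $1/2$, and each kept fork reduces the size of the set by at least one. Hence, $\mathbb E|U_r|\le\frac{63}{64}\mathbb E|U_{r-1}|$. After $\lceil256\ln p\rceil$ phases, the sets of all $N\le p$ messages are empty with probability at least $1-p^{-2}$.

We execute the phases in reverse order. If all nodes of $U_r$ hold a message, sending it along the kept forks of phase $r$ informs all of $U_{r-1}$.

### 5.3 Communication Scheduling

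**Lemma 10.** *With probability at least $1/2$, every phase can be executed, for all messages together, in time $O(T\log^2p)$.*

**Proof.** Let $\eta=T/p^2$, and round each $c_e$ up to the nearest number $\hat c_e=2^j\eta$ with $j\ge0$. The links on branches have $O(\log p)$ distinct rounded times. Since $\hat c_e\le2c_e+\eta$, a branch has rounded time at most $5T$. Moreover, for each port $\pi$,
$$N\sum_{e\text{ uses }\pi}\hat c_en_e\le2T+Np\eta\le3T.\tag{9}$$

A *slot* of length $\hat c$ is an interval $[i\hat c,(i+1)\hat c)$ with $i$ an integer. Each selected fork draws a delay $\theta$ uniformly among the multiples of $\eta$ in $[0,T)$. Consider a link $e$ on one of its branches, preceded by links of total rounded time $d$. Assign the transfer on $e$ to the first slot of length $\hat c_e$ that starts at or after $\theta+2d$. The transfers of a branch receive disjoint slots, in the right order, all within $[0,11T]$. Each transfer falls in a given slot with probability at most $\hat c_e/T$.

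Condition on the sets $U_{r-1}$ of all messages, and fix a port and a slot. Each fork contributes independently between 0 and 2 transfers to this pair. By Lemma 9 and (9), the expected total is at most 3. There are $O(p^3\log p)$ triples (phase, port, slot). By Chernoff's bound, with probability at least $1/2$, all their totals are at most some $C=O(\log p)$.

The transfers of a slot then form a bipartite multigraph of degree at most $C$ between sending and receiving ports. By König's edge-coloring theorem, it splits into $C$ matchings. A slot of length $\hat c$ can thus be executed in time $C\hat c$.

Execute the slots one after another, by increasing starting time. This respects the order along every branch. The slots of each length take at most $11CT$ in total, and there are $O(\log p)$ lengths. □

**Proof of Theorem 3.** With probability at least $1/4$, all sets become empty and the conclusion of Lemma 10 holds. The makespan is then $O(T\log^3p)$. A failure is detected in polynomial time, in which case we start again. □

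## 6 The Pipelined Broadcast Problem

The source now holds one divisible message of size $L$, on a one-port platform. Sending a packet of size $x$ on link $e$ takes $\beta_e+c_ex$ time-units, where $\beta_e\ge0$ is a start-up cost. An asymptotically optimal schedule for large $L$ is given in [1]. For a given $L$, we must distinguish two rules:

**Equal packets:** The source chooses an integer $\nu$, and cuts the message into $\nu$ packets of size $L/\nu$, which travel unchanged.

**Repacking:** A packet may be any finite union of intervals of the message that its sender holds.

### 6.1 Approximation

**Theorem 4.** *For every directed platform and every $L$, one can compute in expected polynomial time a schedule with equal packets whose makespan is within $O(\log^3p)$ of the optimum with equal packets, and within $O(\sqrt p\log^3p)$ of the optimum with repacking. These two optima can differ by a factor $\Omega(\sqrt p)$.*

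**Proof.** Let $\mathrm{LP}(\nu)$ be the bound of Section 5.1 for $\nu$ messages and link times $\beta_e+c_eL/\nu$. For $\nu>p$, we have $\mathrm{LP}(p)\le\mathrm{LP}(\nu)$. Indeed, the left side of (7) does not increase when $\nu$ is replaced by $p$, and (8) then follows by summing (7) over the sending ports. We choose the best $\nu\le p$ and apply Section 5. This gives the first ratio.

Now take a schedule with repacking, of makespan $T$. Each point of the message has a broadcast tree. Define $n_e$ and $x_i$ by averaging over the points. At each port, $\sum\beta_en_e\le T$ and $\sum c_eLn_e\le T$. Along each tree path, the start-up costs add up to at most $T$.

For $\nu=\lceil\sqrt p\rceil$, the left side of (7) is thus at most $(\nu+1)T$, and that of (8) is at most $T+pT/\nu$. Hence, $\mathrm{LP}(\nu)=O(\sqrt p)\,T$, which gives the second ratio.

Finally, take a directed path with $L=1$ and all $c_e=1$. Let the first link have start-up cost 1, and the other $p-2$ links have none. With repacking, the message crosses the first link whole, and the others in $p-2$ packets, in total time less than 4. With $\nu$ equal packets, the time is at least $\nu+(p-2)/\nu\ge2\sqrt{p-2}$. □

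### 6.2 Hardness with Repacking

**Theorem 5.** *For any fixed $0<\varepsilon<1$, no polynomial-time algorithm approximates the optimum with repacking on directed platforms within $2^{(\log p)^{1-\varepsilon}}$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.*

**Proof.** Take the constraints of Section 4.2, and let $L$ be their number. The platform has a source $s$, a node $d$, a node for each variable, and a node for each pair (variable, label). There are three kinds of links:

- *Fast* links have $(\beta,c)=(0,\eta)$, where $\eta=1/(|E|L)$.
- *Choice* links have $(\beta,c)=(1,\eta)$.
- *Slow* links have $(\beta,c)=(0,1)$.

Fast links go from $s$ to each left variable, from each right variable to $d$, and from $d$ to all other nodes. Choice links go from each left variable $u$ to each $(u,a)$, and from each $(v,b)$ to its right variable $v$. For each constraint $(u,v)$ and each pair of labels $a,b$ that satisfies it, add a path from $(u,a)$ to $(v,b)$ through two new nodes. Its three links are fast, slow, and fast.

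If the graph is good, use the choice links of a satisfying labeling, and send one unit of the message through one slow link per constraint. Then let $d$ inform all nodes. The left choice links, the slow links, and the right choice links each work in parallel. No link is used twice, so the terms in $\eta$ add up to at most 1. The makespan is at most 4.

Let the graph be bad, and take a schedule of makespan $T$. By the port constraints, each variable uses at most $T$ choice links, which define a list of labels. Every point of the message first reaches $d$ through a slow link whose two labels are both listed.

Give each left variable its $i$th listed label, and each right variable its $j$th, using an arbitrary label when the list is too short. For each of the at most $T^2$ pairs $(i,j)$, this labeling satisfies at most $\delta L$ constraints. Hence, at most $\delta LT^2$ slow links have both labels listed. Each carries a volume of at most $T$, so $L\le\delta LT^3$, and $T\ge2^{\Omega(t)}$.

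Take $t=\lceil(\log m)^{2/\varepsilon}\rceil$. Then $p=m^{O(t)}$ is quasi-polynomial, and $(\log p)^{1-\varepsilon}=o(t)$. □

## 7 Related Work

For a single message, Bar-Noy et al. [13] give a logarithmic approximation in an undirected heterogeneous model. Elkin and Kortsarz [10] give one in the directed telephone model, where all links have the same speed. They also prove hardness factors of $\Omega(\sqrt{\log p})$ for directed graphs and $3-\varepsilon$ for undirected graphs. The idea of replacing two destinations by the head of a fork is theirs. Section 5 uses a fractional version of it, together with the rounding and random delays of Shmoys, Stein, and Wein [11].

For many messages on unit networks, Ghaffari [14] relates the makespan to packings of shallow trees. Chuzhoy, Parter, and Tan [15] build such packings from short disjoint paths, with logarithmic losses in depth and congestion. The closest work to ours is that of Emdin, Guerraoui, and Paramonov [4]. They compute $\mathrm{OPT}_{\rm code}$ exactly in polynomial time, and use [15] to route within $O(\log p)\cdot\mathrm{OPT}_{\rm code}$. Theorem 1 shows that this comparison is tight up to a factor $O(\log\log p)$. Theorem 2 shows that no efficient method has a substantially better ratio, under the stated assumption. Coding gaps for the makespan were studied earlier for multiple unicasts by Haeupler, Wajc, and Zuzic [16].

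The proof of Theorem 2 draws on several known ideas. Covering a set by two complementary halves goes back to Lund and Yannakakis [19]. Permuting colors to obtain disjoint solutions is due to Feige et al. [8]. Halperin and Krauthgamer [9] compose such covering gadgets recursively for the group Steiner tree problem, with an analysis inspired by critical branching processes. Forcing a solution to buy new paths at every scale appears in the work of Imase and Waxman [17], and of Chuzhoy et al. [18]. In our setting, every node is a destination, every edge can be used in both directions, and all scales compete for the same thin edges. The hubs, the subdivisions, and the potential of Lemma 8 deal with these features.

The reduction of Theorem 5 follows the approach of Even, Kortsarz, and Slany [12] for flows with fixed costs. Here, the start-up times at a port play the role of the fixed costs.

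## 8 Conclusion

The steady-state theory of broadcasting rests on two facts: the optimum is easy to compute, and trees are as good as coding. We have shown that each fails by a nearly logarithmic factor for a finite series, the first under a standard complexity assumption. On unit networks, both lower bounds nearly match the known upper bounds. On heterogeneous one-port platforms, the steady-state linear program still gives a polylogarithmic approximation once a latency constraint is added. Under the same assumption, no deterministic polynomial algorithm gives such a guarantee on directed platforms with start-up costs and repacking.

Three gaps remain. The coding gap on unit networks is determined only up to a factor $\log\log p$. In the one-port model, our bounds on the approximation ratio are $(\log p)^{1-\varepsilon}$ and $O(\log^3p)$. Finally, Theorem 5 uses directed links, and we do not know whether repacking is equally hard on symmetric platforms.
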